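\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\St}{\mathscr S}
\newcommand{\pb}{\mathscr P}
\newcommand{\En}{\mathscr E}
\newcommand{\La}{\Lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}

\title{Longest paths, longest cycles and the time regularity of\\ finite-horizon continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

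\begin{abstract}
This paper studies how far one can improve the Lipschitz estimate in time that Liao and Shao proved for the value function of a finite-horizon continuous-time Markov decision process. Let $G$ be a finite or countable directed graph with at least one edge, and let $\ell$ and $c$ be the lengths of its longest simple path and longest simple cycle. Consider all models that jump along the edges of $G$ at total rate at most $M$, with no running cost, a terminal cost in $[0,1]$, and controls that may use the current state. We prove that the largest slope of the value function when time $\tau$ remains is, up to absolute constants,
\[
\min\big\{M,\ \sqrt{M/\tau},\ (\sqrt\ell+c)/\tau\big\}.
\]
For controlled birth--death processes on $n$ states the last term has order $\sqrt n/\tau$. We also prove an upper bound, independent of the rates and of the number of states, for bounded running costs that are Lipschitz in time. A five-state example shows that no bound independent of $M$ holds when the controller sees only delayed states.
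\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) describe the control of queues, populations and other systems that move by jumps. Over a finite horizon $[0,T]$, the value function $V(s,i)$ depends on the remaining time $\tau=T-s$, and $\partial_sV$ measures the sensitivity of the optimal cost to that time. In many models some transitions are much faster than others. One therefore wants a bound on $\partial_sV$ that does not deteriorate with the fastest rate.

Liao and Shao \cite{LS} studied CTMDPs with delay-dependent controls, which use the current state together with finitely many delayed states. Their viscosity theory starts from a Lipschitz estimate in time \cite[Proposition 4.2]{LS}, whose proof gives the constant
\begin{equation}\label{eq:LS}
3C_1+2MC_2+TC_0 .
\end{equation}
Here $M$ bounds the jump rates, $C_1$ and $C_2$ bound the running and terminal costs, and $C_0$ is the Lipschitz constant in time of the running cost. They also restrict the possible transitions, by bounding the length of a jump, but this restriction does not appear in \eqref{eq:LS}. We ask for the best estimate when the set of possible transitions is given.

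The finite-horizon optimality equation goes back to Miller \cite{M68} and Pliska \cite{P75}; see Guo et al.\ \cite{GHH} for unbounded rates. It gives a bound of order $M$ directly. Without running cost, it is a continuous-time form of the Krasnosel'ski\u\i--Mann iteration. The work of Baillon and Bruck \cite{BB}, Cominetti et al.\ \cite{CSV} and Bravo et al.\ \cite{BCP} then replaces $M$ by $\min\{M,\sqrt{M/(\pi\tau)}\}$. Bravo and Cominetti \cite{BC} showed that the corresponding bound for the iteration is sharp in general normed spaces. This is the best general estimate that we know in the literature, and it still diverges as $M\to\infty$.

For uncontrolled chains on $n$ states, two classical results hold whatever the rates. Dmitriev and Dynkin \cite{DD} confined the spectrum of the generator to a sector depending only on $n$, and Kellogg and Stephens \cite{KS} replaced $n$ by the length of the longest cycle. Aldous and Shepp \cite{AS} proved that the Erlang law has the least coefficient of variation among absorption times of a given order. These results concern eigenvalues and moments, and do not bound $\partial_sV$. For instance, a pure birth chain has real spectrum, and its slope can be of order $\sqrt n/\tau$.

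Let $\ell$ and $c$ be the lengths of the longest simple path and the longest simple cycle in the graph of possible transitions. Our contributions are the following.

(i) For models without running cost and with terminal cost in $[0,1]$, we determine the largest slope on \emph{every} directed graph, up to absolute constants. It is
\[
\min\Big\{M,\ \sqrt{\frac M\tau},\ \frac{\sqrt\ell+c}{\tau}\Big\};
\]
see Corollary \ref{cor:main}. The lower bound uses the extremal chains of \cite{DD} and \cite{AS}, namely a cycle and a path. The main work is to show that no combination of paths and cycles, and no use of control, produces a slope of larger order. We do not know an earlier result of this form even for uncontrolled chains.

(ii) Theorem \ref{thm:upper} allows the bounded, time-Lipschitz running costs of \cite{LS}. For birth--death models on $n$ states it improves \eqref{eq:LS} to
\[
C_1+C_0\tau+C\sqrt n\,(\sup g-\inf g)/\tau ,
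\]
where $g$ is the terminal cost and $C$ is absolute. On a tree, $n$ may be replaced by the diameter. The square root cannot be improved.

(iii) These bounds need the current state to be observed. If only delayed states are observed, there is an acyclic five-state model whose value function has Lipschitz constant at least $M/10$.

The proof of the upper bound starts from the idea of \cite{AS}: a process that covers a long distance in few steps has large quadratic variation. We build such a process from running maxima of the value function, and split the optimal trajectory into cycles by chronological loop erasure \cite{La}. The difficulty is that a state can be revisited at very different times, and then carries different values. We control these returns by evaluating all time shifts of the value function along one optimal trajectory.

Section 2 gives the model and the assumptions. Section 3 proves the lower bound, and Section 4 proves the upper bound and its consequences. The example with delayed observations is in the Appendix.

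\section{Formulation and assumptions}

The state space $\St$ is finite or countable. The action space $U$ is a compact subset of a Euclidean space, and $\pb(U)$ is the compact space of probability measures on $U$. For each $\mu\in\pb(U)$ we are given a conservative rate matrix $(q_{ij}(\mu))$, and we write
\[
Q_\mu v(i)=\sum_{j\ne i}q_{ij}(\mu)\big(v(j)-v(i)\big).
\]

Fix a delay $r_0>0$ and an integer $m\ge0$. As in \cite{LS}, a delay-dependent control started from $\La_s=i$ has the form
\begin{equation}\label{eq:control}
\mu_t=\psi\big(t,\La_t,\La_{(t-r_0)\vee s},\dots,\La_{(t-mr_0)\vee s}\big)
\end{equation}
with $\psi$ measurable. Given the past, $\La$ jumps to $j\neq\La_t$ with intensity $q_{\La_tj}(\mu_t)$. The value function is
\[
V(s,i)=\inf_\psi\E\Big[\int_s^Tf(t,\La_t,\mu_t)\dd t+g(\La_T)\Big].
\]

\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(A1)] Each $q_{ij}$, including $q_{ii}$, is continuous on $\pb(U)$, and $-q_{ii}(\mu)\le M<\infty$ for all $i,\mu$.
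\item[(A2)] The function $g$ is bounded. The function $f$ is lower semicontinuous in $\mu$, and
\[
0\le f\le C_1,\qquad |f(t,i,\mu)-f(t',i,\mu)|\le C_0|t-t'|.
\]
\end{itemize}
We put $R=\sup g-\inf g$. The Lyapunov and finite-range conditions (H2) and (H3) of \cite{LS} are not needed.

\begin{definition}
Let $G$ be a directed graph on $\St$ with no self-loops and at least one edge. A model is \emph{carried by} $G$ if $(i,j)$ is an edge whenever $i\ne j$ and $q_{ij}(\mu)>0$ for some $\mu$. Let $\ell$ and $c$ be the suprema of the numbers of edges in the simple directed paths and in the simple directed cycles of $G$. We put $c=1$ if there is no cycle.

For $M,\tau>0$, let $L(G,M,\tau)$ be the supremum of $|\partial_sV(T-\tau,i)|$ over all $i$, all $T\ge\tau$, and all models carried by $G$ that satisfy (A1) with $f=0$ and $0\le g\le1$.
\end{definition}

The derivative exists by Lemma \ref{lem:hjb} below. Note that $c\le\ell+1$.

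\begin{example}
\leavevmode
\begin{enumerate}
\item Birth--death models on $n\ge2$ states have $\ell=n-1$ and $c=2$. This is condition (H3) of \cite{LS} with $K=1$, on a finite state space.
\item A tree of diameter $d\ge1$, with edges in both directions, has $\ell=d$ and $c=2$. It may have infinitely many vertices.
\item Any number of directed $k$-cycles that share one vertex and are otherwise disjoint form a graph with $c=k$ and $\ell\le 2k-2$.
\end{enumerate}
\end{example}

It is convenient to work with the remaining time. Extend $f$ by $f(t,\cdot,\cdot)=f(0,\cdot,\cdot)$ for $t<0$, and consider
\begin{equation}\label{eq:hjb}
\partial_tu(t,i)=\min_{\mu\in\pb(U)}\big\{Q_\mu u(t,\cdot)(i)+f(T-t,i,\mu)\big\},\qquad u(0,i)=g(i).
\end{equation}
The next lemma is the classical verification argument (cf.\ \cite{M68,P75,GHH}) in the form that we need.

\begin{lemma}\label{lem:hjb}
Assume {\rm(A1)} and {\rm(A2)}. Equation \eqref{eq:hjb} has a unique solution $u\in C^1([0,\infty);\ell^\infty(\St))$. It satisfies
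\[
V(s,i)=u(T-s,i),\qquad \inf g\le u(t,i)\le\sup g+C_1t .
\]
For every $\bar t>0$ and $i\in\St$ there is a controlled chain $(X_s)_{0\le s\le\bar t}$ with $X_0=i$ such that, for every $h\in\R$,
\begin{equation}\label{eq:sub}
A^h_s=u(\bar t-s+h,X_s)-u(\bar t-s,X_s)+C_0|h|s
\end{equation}
is a submartingale on $0\le s\le\min\{\bar t,\bar t+h\}$.
\end{lemma}

\begin{proof}
For bounded $v$, the map $\mu\mapsto Q_\mu v(i)$ is continuous by (A1) and Scheff\'e's lemma, so the minimum is attained. The right side of \eqref{eq:hjb} is Lipschitz in $(t,u)\in[0,\infty)\times\ell^\infty(\St)$, which gives a unique global $C^1$ solution. The expression minimized is jointly lower semicontinuous in $(t,\mu)$ and $\pb(U)$ is compact. Hence there is a Borel minimizer $\mu^*(t,i)$ \cite[Proposition 7.33]{BS}.

By Dynkin's formula, every control started from $(s,i)$ costs at least $u(T-s,i)$, with equality for $\mu_t=\mu^*(T-t,\La_t)$. This control has the form \eqref{eq:control}, so $V(s,i)=u(T-s,i)$.

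Let $X$ use the action $\mu^*_s=\mu^*(\bar t-s,X_s)$. The drift of $u(\bar t-s+h,X_s)$ is at least $-f(T-\bar t+s-h,X_s,\mu^*_s)$, with equality for $h=0$. Subtracting gives \eqref{eq:sub}. The case $h=0$ also represents $u(\bar t,i)$ as an expected cost, which gives the bounds on $u$.
\end{proof}

We call $X$ the \emph{optimal chain from} $(\bar t,i)$, and equip it with its usual filtration.

\section{Lower bounds from paths and cycles}

\begin{theorem}\label{thm:lower}
For every $G$ and all $M,\tau>0$,
\[
L(G,M,\tau)\ge\frac1{21}\min\Big\{M,\sqrt{\frac M\tau},\frac{\sqrt\ell+c}\tau\Big\}.
\]
Uncontrolled chains suffice for this bound.
\end{theorem}

\begin{proof}
Write $L=L(G,M,\tau)$. In both constructions the unused states are absorbing and have $g=0$.

\textbf{Step 1.} Take a simple path $v_0,\dots,v_k$, give each of its edges the rate $\nu\le M$, and let $g=\mathbf 1_{\{v_k\}}$. Then $u(\cdot,v_0)$ is an Erlang distribution function, and
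\[
\tau\,\partial_tu(\tau,v_0)=\frac{(\nu\tau)^k\e^{-\nu\tau}}{(k-1)!}.
\]
If $M\tau\le1$, the choice $k=1$, $\nu=M$ gives $L\ge M/\e$, and we are done. Assume from now on that $M\tau>1$. Take $k=\nu\tau=\min\{\lfloor M\tau\rfloor,\ell\}$. Since $k!\le\e\,k^{k+1/2}\e^{-k}$, we obtain
\begin{equation}\label{eq:path}
\tau L\ge\frac{\sqrt k}{\e}\ge\frac1{\e\sqrt2}\min\{\sqrt{M\tau},\sqrt\ell\}.
\end{equation}
This proves the theorem if $\ell=\infty$ or $c=1$.

\textbf{Step 2.} Otherwise take a simple cycle $v_0,\dots,v_{c-1}$ and give each of its edges the rate $\nu$. For an integer $1\le p\le c/2$, put
\[
\theta=2\pi p/c,\qquad \zeta=\sin(\theta/2),\qquad g(v_j)=\tfrac12\big(1+\cos(j\theta+\varphi)\big).
\]
Then $u(t,v_0)=\frac12+\frac12\operatorname{Re}\exp\big(\mathrm i\varphi+\nu t(\e^{\mathrm i\theta}-1)\big)$. For a suitable phase $\varphi$,
\[
\tau\,\partial_tu(\tau,v_0)=\nu\tau\zeta\,\e^{-2\nu\tau\zeta^2}.
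\]
Choose the least $p$ with $2M\tau\zeta^2\ge1$. It exists because $\zeta^2\ge3/4$ for $p=\lfloor c/2\rfloor$. The rate $\nu=1/(2\tau\zeta^2)$ is then at most $M$, and $\tau L\ge1/(2\e\zeta)$.

If $p=1$, then $\zeta\le\pi/c$. If $p\ge2$, then $\zeta\le2\sin(\pi(p-1)/c)<\sqrt{2/(M\tau)}$. In both cases
\begin{equation}\label{eq:cycle}
\tau L\ge\frac1{2\pi\e}\min\{\sqrt{M\tau},c\}.
\end{equation}
By \eqref{eq:path} and \eqref{eq:cycle}, $\min\{\sqrt{M\tau},\sqrt\ell+c\}\le(\e\sqrt2+2\pi\e)\tau L\le21\tau L$.
\end{proof}

\section{Loop erasure and the upper bound}

In this section $C$ denotes an absolute constant that may change from line to line. We do not try to make it small.

\begin{theorem}\label{thm:upper}
Assume {\rm(A1)} and {\rm(A2)}, and let the model be carried by a graph with $\ell<\infty$. For $0<\tau\le T$ put $\rho=C_1+C_0\tau$. Then, for every $i\in\St$,
\begin{equation}\label{eq:upper}
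|\partial_sV(T-\tau,i)|\le\rho+\frac C\tau\Big(cR+\sqrt{\ell R\,\min\{cR,\ R+\rho\tau\}}\Big).
\end{equation}
\end{theorem}

We first prove a deterministic lemma about walks in $G$. Fix $\lambda>0$. For a c\`adl\`ag function $Z$ on $[0,D]$, put $\theta_0=0$ and
\begin{equation}\label{eq:theta}
\theta_{k+1}=\inf\{s\in(\theta_k,D]:|Z_s-Z_{\theta_k}|\ge\lambda/2\},\qquad N(Z)=\#\{k\ge1:\theta_k\le D\},
\end{equation}
where $\inf\emptyset=\infty$. An interval $(r,s]$ with $|Z_s-Z_r|\ge\lambda$ contains some $\theta_k$ with $k\geq1$. Hence there are at most $N(Z)$ disjoint intervals of this kind.

\begin{lemma}\label{lem:walk}
Let $0<\lambda\le\beta$. Let $X:[0,D]\to\St$ be right-continuous with finitely many jumps, all along edges of $G$. For $h\ge0$ and $s\in[0,D]$, let $Z^h_s$ be c\`adl\`ag in $s$ and continuous in $h$, with all its values in one interval of length $\beta$. Put $Y_s=s-Z^0_s$. Suppose that whenever $r<s$ and $X_r=X_s$, the following hold.
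\begin{itemize}
\item[\rm(a)] If $s-r\le4\lambda$, then $Y_r=Y_s$.
\item[\rm(b)] If $s-r>4\lambda$, there is an interval $I\subset[0,2(s-r)]$ of length $4\lambda$ such that
\[
h+Z^h_s-Z^0_s=Y_s-Y_r\qquad\text{for all }h\in I.
\]
\end{itemize}
Let $\En$ be the sum of the squared jumps of $Z^0$, and put $B=c\En/\lambda^2+N(Z^0)$. Then
\begin{equation}\label{eq:walk1}
D\le\beta+\sqrt{2\ell\En(1+B)},
\end{equation}
and, for every integer $J\ge1$,
\begin{equation}\label{eq:walk2}
D\le\beta+\sqrt{J\ell\En}+13\beta B+\int_0^{2D/J}N(Z^h-Z^0)\dd h .
\end{equation}
\end{lemma}

\begin{proof}
By (a), $Y$ is constant between the jumps of $X$. Its squared jumps sum to $\En$. Since $D\le\beta+Y_D-Y_0$, it suffices to bound the sum of the jumps of $Y$.

\textbf{Step 1. Erasing cycles.} Starting at any given time, follow $X$ and maintain a simple path $v_0,\dots,v_k$ that ends at the current state. Initially the path has one vertex. If $X$ jumps to a vertex outside the path, append it. If $X$ jumps to $v_j$, delete $v_{j+1},\dots,v_k$. We then say that the cycle $v_j,\dots,v_k,v_j$ is \emph{closed}, with \emph{base} $v_j$.

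Each jump of $X$ belongs either to the retained path or to exactly one closed cycle. Let $\eta$ denote the sum of the jumps of $Y$ that belong to a given cycle. A cycle has at most $c$ edges, so
\begin{equation}\label{eq:eta}
\sum_{\text{cycles}}\eta^2\le c\En .
\end{equation}

For a vertex $v$ of the path, let $r(v)$ be the time at which it was appended, or the starting time if $v=v_0$. Let $w(v)$ be the value of $Y$ during the latest sojourn at $v$, minus $Y_{r(v)}$. The jump that appended $v_{j+1}$ is the one that ended the latest sojourn at $v_j$. Therefore, when a cycle with base $v_j$ is closed at time $s$, the new value of $w(v_j)$ is
\begin{equation}\label{eq:w}
Y_s-Y_{r(v_j)}=w(v_j)+\dots+w(v_k)+\eta ,
\end{equation}
with the old values on the right. We call this number the \emph{output} of the cycle, and $(r(v_j),s]$ its \emph{span}.

We also mark some vertices. A vertex is unmarked when it enters the path. A cycle is \emph{void} if $\eta=0$ and none of its vertices is marked. After every other cycle we mark its base. By \eqref{eq:w}, unmarked vertices have $w=0$. A nonvoid cycle is called a \emph{birth}, a \emph{shift} or a \emph{merge} according as it contains no marked vertex, exactly one, or at least two. We use four facts.

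\begin{enumerate}
\item \emph{There are no more merges than births.} A birth raises the number of marks by one, a shift preserves it, and a merge lowers it.

\item \emph{The span of a nonvoid cycle is longer than $4\lambda$.} A birth has output $\eta\ne0$, so (a) applies. Any other nonvoid cycle contains a marked vertex, and its span contains the span of the cycle that marked this vertex.

\item \emph{Distinct births have disjoint spans.} Suppose that a nonvoid cycle is closed after time $r(v)$. From then on, as long as $v$ is retained, $v$ or a later vertex of the path is marked. So no nonvoid cycle is closed in the interior of the span of a birth.

\item \emph{For a shift, $\eta$ equals its output minus the output of the preceding nonvoid cycle.} The base of that preceding cycle is the last marked vertex of the path, and void cycles do not touch it. A shift is a terminal segment of the path with one marked vertex, so it contains this base. Now apply \eqref{eq:w}.
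\end{enumerate}

\textbf{Step 2. Counting births.} Divide $[0,D]$ in any way into consecutive intervals, and run the procedure afresh on each. Inequality \eqref{eq:eta} holds for all the resulting cycles together. Hence at most $c\En/\lambda^2$ cycles have $|\eta|>\lambda$. A birth with $|\eta|\le\lambda$ and span $(r,s]$ satisfies
\[
Z^0_s-Z^0_r=s-r-\eta>3\lambda .
\]
By Fact 3 there are at most $N(Z^0)$ such births. The total number of births is thus at most $B$.

To prove \eqref{eq:walk1}, restart the procedure immediately after each birth. This gives at most $1+B$ intervals. On each of them the void cycles contribute nothing, and at most $\ell+1\le2\ell$ other jumps occur. The Cauchy--Schwarz inequality gives \eqref{eq:walk1}.

\textbf{Step 3. Runs of shifts.} Now use $J$ intervals of length $D/J$. The retained paths contain at most $J\ell$ jumps, which contribute at most $\sqrt{J\ell\En}$. It remains to bound $\sum\eta$.

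Call a cycle \emph{major} if it is a birth, a merge, or a shift with $|\eta|>\lambda$. There are at most $3B$ major cycles. Since $\eta\le\lambda+\eta^2/\lambda$, they contribute at most
\begin{equation}\label{eq:major}
3\lambda B+c\En/\lambda\le4\beta B .
\end{equation}

Within each time interval, list the nonvoid cycles in order. The first is a birth, so the list splits into \emph{runs}, each consisting of a major cycle followed by shifts with $|\eta|\le\lambda$. There are at most $3B$ runs in all, and they occupy disjoint periods of time.

Let $w_0,\dots,w_n$ be the outputs in one run. By Fact 4, consecutive outputs differ by at most $\lambda$, and the cycles after the first contribute $\Delta=w_n-w_0$. Suppose that $\Delta>0$. For each integer $0\le j\le\Delta/(2\lambda)$, select the first cycle of the run whose output is at least $w_0+2j\lambda$. This output is less than $w_0+(2j+1)\lambda$. The selected outputs are therefore more than $\lambda$ apart.

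By Fact 2 and (b), each selected cycle supplies an interval $I_j\subset[0,2D/J]$ of length $4\lambda$. For $h\in I_j$, its output equals $h+Z^h_s-Z^0_s$, where $s$ is its closing time. The lengths of the $I_j$ sum to at least $2\Delta$. Since $|Z^h_s-Z^0_s|\le\beta$, they all lie in $[w_0-\beta,\,w_0+\Delta+\lambda+\beta]$. If $\chi(h)$ is the number of the $I_j$ that contain $h$, it follows that
\begin{equation}\label{eq:run}
\int_0^{2D/J}(\chi(h)-1)^+\dd h\ge2\Delta-(\Delta+\lambda+2\beta)\ge\Delta-3\beta .
\end{equation}

For fixed $h$, the closing times of the cycles with $h\in I_j$ determine $(\chi(h)-1)^+$ disjoint intervals on which $Z^h-Z^0$ changes by more than $\lambda$. Intervals from different runs are disjoint too. So the sum of $(\chi(h)-1)^+$ over the runs is at most $N(Z^h-Z^0)$. Summing \eqref{eq:run} over the runs with $\Delta>0$, we find that the cycles that are not major contribute at most
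\[
9\beta B+\int_0^{2D/J}N(Z^h-Z^0)\dd h .
\]
Together with \eqref{eq:major}, this proves \eqref{eq:walk2}.
\end{proof}

We next prepare the functions to which the lemma will be applied. Fix a sign $\veps\in\{-1,1\}$ and put
\[
x(t,i)=\veps u(t,i)-C_1t-\tfrac12C_0t^2,\qquad
\phi(t,k)=\sup_i\big(x(t+k,i)-x(t,i)\big)\quad(t,k\ge0).
\]
Let $X$ be the optimal chain from $(\bar t,i)$. For $h,k\ge0$, direct substitution gives
\begin{equation}\label{eq:ident}
\begin{split}
&\veps\big[x(\bar t-s+h+\veps k,X_s)-x(\bar t-s+h,X_s)\big]+A^h_s\\
&\qquad=A^{h+\veps k}_s+C_0\big(h+k-|h+\veps k|\big)s+\text{const},
\end{split}
\end{equation}
where the constant is deterministic and independent of $s$. The left side is thus a submartingale as long as all its time arguments are nonnegative.

Taking $h=0$, so that $A^h=0$, shows that $\phi(t,k)$ is nonincreasing in $t$. The bounds in Lemma \ref{lem:hjb} give $\phi(0,k)\le R$. Dividing $\phi$ by $k$ and letting $k\downarrow0$, we conclude that
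\begin{equation}\label{eq:mono}
\phi\le R,\qquad \Sigma(t):=\sup_i\partial_tx(t,i)\ \text{ is finite and nonincreasing.}
\end{equation}
If $R=0$, then $\Sigma\le0$ for both signs and Theorem \ref{thm:upper} follows. We assume $R>0$ and put
\[
W=R+\rho\tau,\qquad \Gamma=c+\sqrt{\ell\min\{c,W/R\}} .
\]
Our aim is to prove $\Sigma(\tau)\le C\Gamma R/\tau$.

For $a>0$ define
\[
F_a(t,i)=\sup_{k\ge0,\ t+\veps k\ge0}\big\{\veps[x(t+\veps k,i)-x(t,i)]-ak\big\},\qquad
\bar F_a(t)=\sup_iF_a(t,i).
\]
By \eqref{eq:mono}, $0\le F_a\le R$, and the supremum is attained at some $k\le R/a$. For $t\ge R/a$ it is a maximum over the fixed range $0\le k\le R/a$. Hence $\bar F_a(t)$ is nonincreasing in $t\ge R/a$. It is also nonincreasing in $a$. If $t\ge R/a$ and $\bar F_a(t)=0$, then $\Sigma(t)\le a$.

The next result bounds the time needed to halve $\bar F_a$, at the price of a small increase in $a$.

\begin{proposition}\label{prop:step}
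There is an absolute constant $C_*$ with the following property. Suppose that $\sigma>0$ and $\Sigma(t_0)\le\sigma$, and let
\[
a\ge\sigma/4,\qquad0<\gamma\le\sigma,\qquad0<b\le R,\qquad t_0+4R/\sigma\le t_1<\bar t\le\tau .
\]
If $\bar F_a(t_1)\le b$ and $\bar F_{a+\gamma}(\bar t)>b/2$, then
\[
\bar t-t_1\le C_*\Big(\frac\sigma\gamma\Big)^3\frac{\Gamma\sqrt{bR}}\sigma .
\]
\end{proposition}

\begin{proof}
Choose $i$ with $F_{a+\gamma}(\bar t,i)>b/2$, and let $X$ be the optimal chain from $(\bar t,i)$. Put
\[
D=\bar t-t_1,\qquad\beta=\frac b\gamma,\qquad\lambda=\frac b{16\sigma},\qquad\kappa=\frac\beta\lambda=\frac{16\sigma}\gamma ,
\]
and
\[
z(t,j)=\frac\veps\gamma\big(F_a(t,j)-F_{a+\gamma}(t,j)\big),\qquad Z^h_s=z(\bar t-s+h,X_s)\quad(h\ge0,\ 0\le s\le D).
\]
For $t\ge t_1$ we have $0\le F_{a+\gamma}\le F_a\le b$. So all the $Z^h_s$ lie in one interval of length $\beta$.

\textbf{Step 1. Moment bounds.} Fix $h\in[0,\tau]$ and $a'\in\{a,a+\gamma\}$, and put
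\[
\Phi_s=F_{a'}(\bar t-s+h,X_s)\in[0,b].
\]
Subtract $a'k$ in \eqref{eq:ident} and maximize over $0\le k\le4R/\sigma$. This shows that $\Phi+A^h$ is a bounded submartingale on $[0,D]$, as is $A^h$. For stopping times $\theta\le\theta'\le D$, optional sampling gives
\begin{align*}
\E(\Phi_{\theta'}-\Phi_\theta)^2
&=\E[\Phi_{\theta'}^2-\Phi_\theta^2]-2\E[\Phi_\theta(\Phi_{\theta'}-\Phi_\theta)]\\
&\le\E[\Phi_{\theta'}^2-\Phi_\theta^2]+2b\,\E[A^h_{\theta'}-A^h_\theta].
\end{align*}
Along any increasing sequence of stopping times in $[0,D]$, the expected sum of the squared increments of $\Phi$ is therefore at most
\begin{equation}\label{eq:energy}
b^2+2b\,\E[A^h_D-A^h_0].
\end{equation}

For $h=0$ this equals $b^2$. In general, \eqref{eq:mono} for the two signs gives $|u(t+h,j)-u(t,j)|\le R+2\rho\tau$ when $t,h\in[0,\tau]$. Hence $A^h_D-A^h_0\le5W$, and \eqref{eq:energy} is at most $11bW$.

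Now $\gamma Z^0$ is a signed sum of two such processes with $h=0$, and $\gamma(Z^h-Z^0)$ is a signed sum of four. Dyadic partitions and Fatou's lemma bound $\E\En$. The stopping times \eqref{eq:theta}, truncated at $D$, bound the expected values of $N$. With the notation of Lemma \ref{lem:walk} we obtain
\begin{equation}\label{eq:moments}
\E\En\le4\beta^2,\quad \E N(Z^0)\le16\kappa^2,\quad \E B\le20c\kappa^2,\quad \E N(Z^h-Z^0)\le704\kappa^2\frac Wb .
\end{equation}

\textbf{Step 2. The hypotheses of Lemma \ref{lem:walk}.} The process $F_{a+\gamma}(\bar t-s,X_s)$ is a submartingale in $[0,b]$ that starts above $b/2$. Stop it when it first falls to $b/4$ or below. Optional sampling shows that the event
\[
\Omega_0=\{F_{a+\gamma}(\bar t-s,X_s)>b/4\text{ for all }s\in[0,D]\}
\]
has probability at least $1/3$.

Suppose that $t\ge t_1$ and $F_{a+\gamma}(t,j)>b/4$. For $a'\in\{a,a+\gamma\}$ put $\xi(t')=\veps(x(t',j)-a't')$. Then
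\[
F_{a'}(t,j)+\xi(t)=\max\{\xi(t'):t'\ge0,\ \veps(t'-t)\ge0\}.
\]
The maximum is attained at a point $t+\veps k$ with $0\le k\le4R/\sigma$. Between $t$ and $t+\veps k$ we have $\partial_tx\le\sigma$, because this interval lies in $[t_0,\infty)$. Thus $\sigma k\ge b/4$, that is, $k\ge4\lambda$.

The same point remains a maximizer when $t$ is moved toward it. So $F_{a'}(\cdot,j)+\xi$ is constant between $t$ and $t+4\veps\lambda$. Subtracting the two cases $a'=a$ and $a'=a+\gamma$, we see that
\begin{equation}\label{eq:flat}
y(t',j):=t'+z(t',j)\quad\text{is constant for $t'$ between $t$ and $t+4\veps\lambda$.}
\end{equation}

On $\Omega_0$, this applies to $(t,j)=(\bar t-s,X_s)$ for every $s\in[0,D]$. Moreover,
\[
Y_s=\bar t-y(\bar t-s,X_s),\qquad h+Z^h_s-Z^0_s=y(\bar t-s+h,X_s)-y(\bar t-s,X_s).
\]
Let $r<s$ and $X_r=X_s$. Condition (a) follows from \eqref{eq:flat}, used at $t=\bar t-s$ if $\veps=1$ and at $t=\bar t-r$ if $\veps=-1$. Condition (b) follows from \eqref{eq:flat} at $t=\bar t-r$, with $I$ the interval between $s-r$ and $s-r+4\veps\lambda$. Hence \eqref{eq:walk1} and \eqref{eq:walk2} hold on $\Omega_0$.

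\textbf{Step 3. Conclusion.} Take expectations over $\Omega_0$ in \eqref{eq:walk1}. By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
\tfrac13(D-\beta)\le\sqrt{2\ell\cdot4\beta^2\cdot21c\kappa^2}\le13\beta\kappa\sqrt{\ell c}.
\]
Since $\beta=\kappa b/(16\sigma)$, this gives
\begin{equation}\label{eq:D1}
D\le C\kappa^2b\sqrt{\ell c}/\sigma .
\end{equation}

Next use \eqref{eq:walk2} with $J=\lceil8448\kappa^2W/b\rceil$. Then $2D/J\le\tau$, and by \eqref{eq:moments} the expected value of the integral is at most $D/6$. Therefore
\[
\tfrac13(D-\beta)\le2\beta\sqrt{J\ell}+260\beta c\kappa^2+\tfrac16D,
\]
and so
\begin{equation}\label{eq:D2}
D\le C\kappa^3\big(\sqrt{\ell bW}+cb\big)/\sigma .
\end{equation}
Use \eqref{eq:D1} if $c\le W/R$, and \eqref{eq:D2} otherwise. As $b\le\sqrt{bR}$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1.} We claim that there is an absolute constant $C^*$ such that, for $\sigma>0$,
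\begin{equation}\label{eq:decay}
\Sigma(t_0)\le\sigma\ \text{ and }\ t_0+C^*\Gamma R/\sigma\le\tau
\quad\Longrightarrow\quad\Sigma(t_0+C^*\Gamma R/\sigma)\le\tfrac34\sigma .
\end{equation}
For $n\ge0$ put
\[
b_n=2^{-n}R,\qquad\gamma_n=\frac\sigma{20}\Big(\frac9{10}\Big)^n,\qquad a_n=\frac\sigma4+\sum_{j<n}\gamma_j,
\]
so that $a_n\uparrow3\sigma/4$. Define
\[
T_0=t_0+\frac{4R}\sigma,\qquad T_{n+1}=T_n+2C_*\Big(\frac\sigma{\gamma_n}\Big)^3\frac{\Gamma\sqrt{b_nR}}\sigma .
\]
The increments form a geometric sequence of ratio $(10/9)^3/\sqrt2<1$. Hence $T_\infty=\lim T_n$ is at most $t_0+C^*\Gamma R/\sigma$ for an absolute constant $C^*$.

We have $\bar F_{a_0}(T_0)\le R$. Under the hypotheses of \eqref{eq:decay}, Proposition \ref{prop:step} gives $\bar F_{a_n}(T_n)\le b_n$ for all $n$, by induction. Monotonicity then yields $\bar F_{3\sigma/4}(T_\infty)=0$. Thus $\Sigma(T_\infty)\le3\sigma/4$, which proves \eqref{eq:decay}.

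\textbf{Step 2.} Suppose that $\Sigma(\tau)\ge4C^*\Gamma R/\tau$. Put $\sigma_j=(4/3)^j\Sigma(\tau)$, and choose $n$ with $\sigma_n\ge\Sigma(0)$. Starting at time $0$, apply \eqref{eq:decay} successively with $\sigma=\sigma_n,\dots,\sigma_0$. This is allowed, because the total time used is
\[
\sum_{j=0}^n\frac{C^*\Gamma R}{\sigma_j}\le\frac{4C^*\Gamma R}{\Sigma(\tau)}\le\tau .
\]
We obtain $\Sigma(\tau)\le\frac34\Sigma(\tau)$, a contradiction. Hence
\[
\veps\,\partial_tu(\tau,i)-\rho\le\Sigma(\tau)<4C^*\Gamma R/\tau
\]
for both signs $\veps$, and this is \eqref{eq:upper}.
\end{proof}

We can now determine the order of $L(G,M,\tau)$.

\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that, for every directed graph $G$ with at least one edge and all $M,\tau>0$,
\[
\frac1{21}\min\Big\{M,\sqrt{\frac M\tau},\frac{\sqrt\ell+c}\tau\Big\}
\le L(G,M,\tau)\le
C\min\Big\{M,\sqrt{\frac M\tau},\frac{\sqrt\ell+c}\tau\Big\}.
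\]
In particular, $\sup_ML(G,M,\tau)<\infty$ if and only if $\ell<\infty$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. The third term of the upper bound is Theorem \ref{thm:upper} with $\rho=0$.

For the first two terms we use the autonomous case of \cite[Theorem 5.1 of the arXiv version]{BCP}, which reads as follows. Let $P$ be a nonexpansive self-map of a Banach space that has a fixed point, and let $v'=Pv-v$. Then
\[
\|v'(t)\|\le2\operatorname{dist}(v(0),\operatorname{Fix}P)\,\min\{1,(\pi t)^{-1/2}\}.
\]
Apply this in $\ell^\infty(\St)$ to $v(t)=u(t/M,\cdot)$ and $Pv(i)=v(i)+M^{-1}\min_\mu Q_\mu v(i)$. The map $P$ is a minimum of stochastic matrices, so it is nonexpansive and fixes the constants. Hence $|\partial_tu(\tau,i)|\le R\min\{M,\sqrt{M/(\pi\tau)}\}$.
\end{proof}

\begin{corollary}\label{cor:special}
\leavevmode
\begin{itemize}
\item[\rm(i)] Assume {\rm(A1)} and {\rm(A2)}. If all jumps are along the edges of a tree of finite diameter $d\ge1$, then
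\[
|\partial_sV(T-\tau,i)|\le C_1+C_0\tau+CR\sqrt d/\tau,\qquad 0<\tau\le T .
\]
For every such tree, $\sqrt d$ is the best order among bounds independent of $M$. Birth--death models on $n$ states have $d=n-1$.
\item[\rm(ii)] The transition function of a Markov chain with bounded rates, carried by $G$, satisfies
\[
\sup_i\sum_j|p_{ij}'(t)|\le C(\sqrt\ell+c)/t,\qquad t>0 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use \eqref{eq:upper} with $\ell=d$ and $c=2$, and use \eqref{eq:path} with $M\tau\ge d+1$. For (ii), fix $i$ and $t$, and take $f=0$ and $g(j)=\operatorname{sign}p'_{ij}(t)$.
\end{proof}

When there is a running cost and $c$ is large, we do not know whether the minimum in \eqref{eq:upper} can be replaced by $R$.

\section*{Appendix}

We show that Theorem \ref{thm:upper} fails if the current state is removed from \eqref{eq:control}, as in items 2--4 of \cite[Example 2.2]{LS}. Let $m\ge1$, and let $V^{\rm del}$ be the value function over the controls
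\[
\mu_t=\psi\big(t,\La_{(t-r_0)\vee s},\dots,\La_{(t-mr_0)\vee s}\big).
\]

Take $\St=\{o,+,-,\mathrm{win},\mathrm{lose}\}$ and $U=\{-1,0,1\}$. The only nonzero off-diagonal rates are
\[
q_{o,\pm}(\mu)=\frac M2,\qquad q_{\pm,\mathrm{win}}(\mu)=M\mu(\{\pm1\}),\qquad q_{\pm,\mathrm{lose}}(\mu)=M\mu(\{\mp1\}).
\]
Let $f=0$, $g=1-\mathbf 1_{\{\mathrm{win}\}}$ and $T\ge r_0+3/M$. Assumptions (A1) and (A2) hold, and the graph is acyclic with $\ell=2$.

Start at $o$ with remaining time $r_0$. Every delayed observation equals $o$, so the control is deterministic. The states $+$ and $-$ have the same entrance rate and the same exit rate, so they are equally likely at all times. The probability flows into the two absorbing states are then equal. Hence
\[
V^{\rm del}(T-r_0,o)\ge\tfrac12 .
\]

Now start at $o$ with remaining time $r_0+3/M$. Use the action $0$ until the state delayed by $r_0$ is $+$ or $-$, and then use the action of the same sign. The winning state is reached after time $r_0+\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent exponential variables of rate $M$. Therefore
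\[
V^{\rm del}(T-r_0-3/M,o)\le\p(\xi_1+\xi_2>3/M)=4\e^{-3}<\tfrac15 .
\]

The Lipschitz constant of $V^{\rm del}(\cdot,o)$ on $[T-r_0-3/M,\,T-r_0]$ is thus at least $M/10$. In the same model and on the same interval, Theorem \ref{thm:upper} gives $|\partial_sV|\le C/r_0$ for every $M$.

\end{document}
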